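# A Short Proof of the L1-TV Recovery Guarantee in 1-Bit Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Hou and Liu proved that an L1-TV regularized program recovers the direction of an approximately sparse and gradient-sparse signal from 1-bit Gaussian measurements. Their proof imports a concentration lemma that rests on the theory of sub-Gaussian norms. This paper proves the theorem from first principles. The key point is that the hyperbolic cosine is even, so it erases the measured signs, however they depend on the sensing vectors. One line then replaces the sub-Gaussian theory. We obtain the same error bound and probability, with an explicit constant in the regularization parameter, for noiseless and noisy signs alike. The guarantee for full recovery from dithered measurements follows in a few more lines.

**INDEX TERMS** 1-bit compressed sensing, L1-norm, total variation, elementary proof.

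## I. INTRODUCTION

1-bit compressed sensing (1-bit CS), introduced by Boufounos and Baraniuk [1], studies the reconstruction of a structured signal when each linear measurement is stored as a single bit. In the basic model, a unit vector $\mathbf{x}\in\mathbb{R}^n$ is to be estimated from

$$\mathbf{y}=\operatorname{sign}(\mathbf{A}\mathbf{x}),\tag{1}$$

where $\mathbf{A}\in\mathbb{R}^{m\times n}$ has independent standard Gaussian entries.

Plan and Vershynin [2] estimate $\mathbf{x}$ by maximizing $\langle\mathbf{A}^T\mathbf{y},\mathbf{u}\rangle$ over a set of candidate signals. Zhang et al. [3] use an L1 penalty instead and solve the resulting problem in closed form. Huang and Yan [4] extend that formula to positively homogeneous penalties. For signals whose difference vector $\mathbf{D}\mathbf{x}$ is also sparse, Hou and Liu [5] add a total variation (TV) penalty and solve

$$\min_{\|\mathbf{u}\|_2\le 1}F(\mathbf{u}),\qquad F(\mathbf{u}):=-\frac1m\langle\mathbf{A}^T\mathbf{y},\mathbf{u}\rangle+\lambda_1\|\mathbf{u}\|_1+\lambda_2\|\mathbf{D}\mathbf{u}\|_1.\tag{2}$$

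Their main theorem [5, Theorem 4] bounds the error of (2), and their other recovery guarantees are derived from it.

The difficulty in that theorem is to control $\mathbf{A}^T\mathbf{y}$, since $\mathbf{y}$ depends on $\mathbf{A}$. This step is quoted without proof in [5, Lemma 11]. The estimate goes back to [3], where it is obtained from sub-Gaussian norms, a centering lemma, and a Hoeffding-type inequality [6]. Shen's concise analysis of a related estimator [7] also invokes Hoeffding's inequality, while [2] uses symmetrization inequalities and Gaussian concentration.

In this paper, we prove the theorem without these tools. The contributions are as follows.

- We control $\mathbf{A}^T\mathbf{y}$ by one elementary chain of inequalities, display (8). This gives a self-contained proof of [5, Theorem 4] and shows that its unspecified constant can be taken to be $2\sqrt2$.
- We deduce the full recovery guarantee [5, Theorem 8] directly, without the two auxiliary lemmas used there.

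Section II describes the model and states our only lemma. Section III states the recovery guarantees, Section IV compares the argument with earlier ones, and Section V concludes. The lemma and the theorems are proved in the Appendix.

## II. NOTATIONS AND PRELIMINARY

### A. NOTATIONS

We write $\mathbb{S}^{n-1}$ for the Euclidean unit sphere, $\mathbf{e}_j$ for the $j$-th standard basis vector, and $\mathbf{a}_i$ for the $i$-th row of $\mathbf{A}$. The difference operator on $\mathbb{R}^n$, $n\ge2$, is given by $(\mathbf{D}\mathbf{u})_j=u_{j+1}-u_j$ for $1\le j<n$. The signal set is

$$\mathbb{K}_{s_1,s_2}:=\{\mathbf{u}:\ \|\mathbf{u}\|_1\le\sqrt{s_1},\ \|\mathbf{D}\mathbf{u}\|_1\le2\sqrt{s_2}\}.$$

We use the same symbols in dimension $n+1$.

### B. PRELIMINARIES

We work in the measurement model of [2] and [5]. Fix $\mathbf{x}\in\mathbb{S}^{n-1}$. The pairs $(\mathbf{a}_i,y_i)$, $1\le i\le m$, are independent, with $\mathbf{a}_i\sim N(\mathbf{0},\mathbf{I}_n)$ and $y_i\in\{-1,1\}$. For some possibly unknown function $\theta:\mathbb{R}\to[-1,1]$, they satisfy

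$$\mathbb{E}(y_i\mid\mathbf{a}_i)=\theta(\langle\mathbf{a}_i,\mathbf{x}\rangle),\qquad\gamma:=\mathbb{E}_{g\sim N(0,1)}[\theta(g)g]>0.\tag{3}$$

Model (1) corresponds to $\theta=\operatorname{sign}$ and $\gamma=\sqrt{2/\pi}$. Define

$$\boldsymbol{\xi}:=\frac1m\mathbf{A}^T\mathbf{y}-\gamma\mathbf{x}=\frac1m\sum_{i=1}^m(y_i\mathbf{a}_i-\gamma\mathbf{x}).$$

The following lemma is proved in Appendix A.

**Lemma 1:** *For every $\mathbf{u}\in\mathbb{R}^n$, we have $\mathbb{E}\,e^{m\langle\boldsymbol{\xi},\mathbf{u}\rangle}\le e^{m\|\mathbf{u}\|_2^2}$.*

## III. MAIN RESULTS

We treat the direction of the signal first and its magnitude afterwards.

### A. DIRECTION RECOVERY

The next statement is [5, Theorem 4] with an explicit constant.

**Theorem 2:** *Let $\mathbf{x}\in\mathbb{K}_{s_1,s_2}\cap\mathbb{S}^{n-1}$ be measured according to (3). Let $t>0$, $k\ge0$, $c\ge2\sqrt2$, and*

$$\lambda_1=2c\sqrt{\frac{t+\log n}{m}},\qquad\lambda_2=k\lambda_1.\tag{4}$$

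*With probability at least $1-e^{-t}$, every solution $\hat{\mathbf{x}}$ of (2) satisfies*

$$\|\hat{\mathbf{x}}-\mathbf{x}\|_2\le\sqrt{\frac{3\lambda_1\sqrt{s_1}+4\lambda_2\sqrt{s_2}}{\gamma}}.\tag{5}$$

See Appendix B for the proof.

**Remark 3:** For fixed $c$, $k$ and $\gamma$, the bound (5) is

$$\mathcal{O}\left(\sqrt[4]{\frac{(s_1+s_2)(t+\log n)}{m}}\right).$$

This is the rate derived in the appendix of [5] and used in [5, Remark 5]. The order term in the statement of [5, Theorem 4] must likewise be read as a fourth root. Appendix C shows that a square root would be false.

### B. FULL RECOVERY

To recover the magnitude as well, one adds a Gaussian dither and lifts the problem by one dimension, as in [5], [8] and [9]. Let $\ell>0$ and $s_1,s_2\ge1$, and suppose that

$$\|\mathbf{x}\|_2\le\ell,\qquad\|\mathbf{x}\|_1\le\sqrt{s_1}\,\|\mathbf{x}\|_2,\qquad\|\mathbf{D}\mathbf{x}\|_1\le2\sqrt{s_2}\,\|\mathbf{x}\|_2.\tag{6}$$

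We observe $\mathbf{y}=\operatorname{sign}(\mathbf{A}\mathbf{x}+\boldsymbol{\tau})$, where $\boldsymbol{\tau}\sim N(\mathbf{0},\ell^2\mathbf{I}_m)$ is known and independent of $\mathbf{A}$. Here $\gamma=\sqrt{2/\pi}$. Let $(\mathbf{w};\omega)\in\mathbb{R}^n\times\mathbb{R}$ solve (2) with the parameters (4) and with $\tilde{\mathbf{A}}:=[\mathbf{A},\boldsymbol{\tau}/\ell]$ in place of $\mathbf{A}$.

**Theorem 4:** *Assume (6), let $0<\epsilon\le1$, and suppose that*

$$m\ge(320c)^2\,\epsilon^{-4}\gamma^{-2}(s_1+k^2s_2)(t+\log n).$$

*With probability at least $1-e^{1-t}$, we have $\omega>0$ and*

$$\left\|\frac{\ell\,\mathbf{w}}{\omega}-\mathbf{x}\right\|_2\le\ell\epsilon.\tag{7}$$

This is the guarantee of [5, Theorem 8], and it is also proved in Appendix B. The adaptive scheme of [5] is analyzed there by iterating this guarantee, and we do not revisit that step.

## IV. COMPARISON WITH EARLIER PROOFS

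Table 1 lists the tools with which each argument controls $\boldsymbol{\xi}$.

**TABLE 1.** Tools used in the probabilistic step.

| Argument | Tools |
|---|---|
| [2] | Symmetrization inequalities for expectations and for tails; Gaussian concentration for Lipschitz functions |
| [3], and hence [5] | Sub-Gaussian norms; a centering lemma; a Hoeffding-type inequality, which rests on the equivalence of moment and exponential characterizations of sub-Gaussian variables |
| This paper | Jensen's inequality; $ab\le\left(\frac{a+b}{2}\right)^2$; Markov's inequality |

The sub-Gaussian route bounds moments, centers the variable, and converts the moments into an exponential bound by summing a series. Display (8) does not redo these steps. It reaches the centered exponential bound directly, because $\mathbb{E}\cosh(y_i\langle\mathbf{a}_i,\mathbf{u}\rangle)$ can be computed exactly. No unspecified constant enters.

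The other ingredients are known. The identity $\mathbb{E}[y_i\mathbf{a}_i]=\gamma\mathbf{x}$ appears in [2] and [3]. The Chernoff and union bounds are standard. The comparison of $F(\hat{\mathbf{x}})$ with $F(\mathbf{x})$ is that of [3] and [5], arranged here as a single chain.

Display (8) also has precedents. Its first inequality is the usual opening step of symmetrization, and symmetrization is what removes the signs in [2]. Leskelä and Välimaa [10, Proposition 5.3] use the even part of a moment generating function in a related way for sub-Poisson variables.

## V. CONCLUSION AND FUTURE WORK

The L1-TV recovery guarantee follows from an elementary exponential moment bound, a union bound, and one comparison of objective values. The proof uses only the nonnegativity of the TV penalty and its value at $\mathbf{x}$. It therefore applies to any nonnegative second penalty.

For the same reason, the bound (5) does not explain the advantage over plain L1 regularization observed in the experiments of [5]. A bound that improves when the TV term is added is a natural next goal.

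## APPENDIX

### A. PROOF OF THE LEMMA

*Proof of Lemma 1:* Let $(\mathbf{a},y)$ be one of the measurement pairs, and put $g=\langle\mathbf{a},\mathbf{x}\rangle\sim N(0,1)$. The Gaussian vector $\mathbf{a}-g\mathbf{x}$ has mean zero and is independent of $g$. Hence

$$\mathbb{E}[y\mathbf{a}]=\mathbb{E}[\theta(g)\mathbf{a}]=\mathbb{E}[\theta(g)g]\,\mathbf{x}=\gamma\mathbf{x}.$$

So $m\langle\boldsymbol{\xi},\mathbf{u}\rangle$ is a sum of $m$ independent copies of $Z-\mathbb{E}Z$, where $Z=y\langle\mathbf{a},\mathbf{u}\rangle$. Now

$$\mathbb{E}e^{Z-\mathbb{E}Z}\ \le\ \mathbb{E}e^{Z}\,\mathbb{E}e^{-Z}\ \le\ (\mathbb{E}\cosh Z)^2\ =\ (\mathbb{E}\cosh\langle\mathbf{a},\mathbf{u}\rangle)^2\ =\ e^{\|\mathbf{u}\|_2^2}.\tag{8}$$

The four steps use, in order, Jensen's inequality, $ab\le\left(\frac{a+b}{2}\right)^2$, the evenness of $\cosh$ together with $y=\pm1$, and the Gaussian integral $\mathbb{E}e^{\pm\langle\mathbf{a},\mathbf{u}\rangle}=e^{\|\mathbf{u}\|_2^2/2}$. Raising (8) to the power $m$ proves the lemma. $\square$

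### B. PROOFS OF THE THEOREMS

*Proof of Theorem 2:* Markov's inequality and Lemma 1 with $\mathbf{u}=\pm\lambda_1\mathbf{e}_j/4$ give

$$\mathbb{P}(\pm\xi_j>\lambda_1/2)\le e^{-m\lambda_1^2/8}\,e^{m\lambda_1^2/16}=e^{-c^2(t+\log n)/4}\le\frac{e^{-2t}}{n^2}.$$

There are $2n\le n^2$ such events, so $\|\boldsymbol{\xi}\|_\infty\le\lambda_1/2$ with probability at least $1-e^{-t}$. Assume that this holds. By the definition of $\boldsymbol{\xi}$,

$$F(\mathbf{u})+\gamma=\gamma\,(1-\langle\mathbf{x},\mathbf{u}\rangle)+\big[\lambda_1\|\mathbf{u}\|_1-\langle\boldsymbol{\xi},\mathbf{u}\rangle\big]+\lambda_2\|\mathbf{D}\mathbf{u}\|_1,$$

and the square bracket lies between $0$ and $\frac32\lambda_1\|\mathbf{u}\|_1$. Since $\|\hat{\mathbf{x}}\|_2\le1=\|\mathbf{x}\|_2$ and $\hat{\mathbf{x}}$ is optimal,

$$\frac\gamma2\|\hat{\mathbf{x}}-\mathbf{x}\|_2^2\le\gamma\,(1-\langle\mathbf{x},\hat{\mathbf{x}}\rangle)\le F(\hat{\mathbf{x}})+\gamma\le F(\mathbf{x})+\gamma\le\frac32\lambda_1\sqrt{s_1}+2\lambda_2\sqrt{s_2}.$$

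This is (5). $\square$

*Proof of Theorem 4:* We may assume $t>1$, since otherwise the claim is vacuous. Put

$$\rho=\sqrt{\|\mathbf{x}\|_2^2+\ell^2}\le\sqrt2\,\ell,\qquad\mathbf{z}=(\mathbf{x};\ell)/\rho\in\mathbb{S}^n.$$

The matrix $\tilde{\mathbf{A}}$ is standard Gaussian, and $\mathbf{y}=\operatorname{sign}(\tilde{\mathbf{A}}\mathbf{z})$. By (6), we have $\|\mathbf{z}\|_1\le\sqrt{s_1}+1$ and $\|\mathbf{D}\mathbf{z}\|_1\le2\sqrt{s_2}+2$, so $\mathbf{z}\in\mathbb{K}_{4s_1,4s_2}$.

Apply Theorem 2 in dimension $n+1$ with $t'=t-\log(1+1/n)>t-1$, which leaves $\lambda_1$ unchanged. With probability at least $1-e^{1-t}$, the error $\mathbf{h}=(\mathbf{w};\omega)-\mathbf{z}$ satisfies

$$\|\mathbf{h}\|_2^2\le\frac{\lambda_1(6\sqrt{s_1}+8k\sqrt{s_2})}{\gamma}\le\frac{10\lambda_1\sqrt{s_1+k^2s_2}}{\gamma}\le\frac{\epsilon^2}{16},$$

by the Cauchy–Schwarz inequality and the assumption on $m$. In particular, $\omega\ge\frac1{\sqrt2}-\frac14>\frac{\sqrt2}{4}$.

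The matrix $\mathbf{M}=[\ell\mathbf{I}_n,-\mathbf{x}]$ satisfies $\mathbf{M}\mathbf{z}=\mathbf{0}$. Its operator norm is $\rho$, because $\mathbf{M}\mathbf{M}^T=\ell^2\mathbf{I}_n+\mathbf{x}\mathbf{x}^T$. Therefore

$$\|\ell\mathbf{w}-\omega\mathbf{x}\|_2=\|\mathbf{M}\mathbf{h}\|_2\le\frac{\sqrt2}{4}\,\ell\epsilon\le\omega\,\ell\epsilon.$$

Dividing by $\omega$ gives (7). $\square$

### C. THE EXPONENT IN REMARK 3

This example is not used in the proofs above. Fix $c$, $k$ and $t$, let $N=n-1>4k$ be large, and take

$$\mathbf{x}=\left(\sqrt{1-\tfrac1N},\tfrac1N,\dots,\tfrac1N\right)\in\mathbb{K}_{4,1}\cap\mathbb{S}^{n-1},\qquad m=\left\lfloor\frac{c^2N^2(t+\log n)}{4}\right\rfloor.$$

Then $\lambda_1\ge4/N$. Work on the event $\|\boldsymbol{\xi}\|_\infty\le\lambda_1/2$, which has probability at least $1-e^{-t}$. Since $\gamma\le1$, we have $|(\mathbf{A}^T\mathbf{y}/m)_j|\le3\lambda_1/4$ for all $j\ge2$.

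Put $\sigma=\sum_{j\ge2}|\hat x_j|$. Some $j\ge2$ has $|\hat x_j|\le\sigma/N$, so $\|\mathbf{D}\hat{\mathbf{x}}\|_1\ge|\hat x_1|-\sigma/N$. Comparing $\hat{\mathbf{x}}$ with the feasible point $\hat x_1\mathbf{e}_1$ gives

$$0\ge F(\hat{\mathbf{x}})-F(\hat x_1\mathbf{e}_1)\ge\lambda_1\sigma\left(\frac14-\frac kN\right).$$

Hence $\sigma=0$ and $\|\hat{\mathbf{x}}-\mathbf{x}\|_2\ge N^{-1/2}$. As $N\to\infty$, this lower bound has order $((t+\log n)/m)^{1/4}$, so the exponent $1/4$ cannot be improved.
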